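\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\In}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Est}{\mathrm{EST}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\title{The Minimax Regret of Lexicographic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandit problems with $D$ lexicographically ordered objectives when nothing is known about the expected rewards or about the trade-offs between the objectives. We determine the minimax priority-based regret, up to logarithmic factors, in two settings. With $A$ unrelated arms, it is $A^{1/3}T^{2/3}$ for every $D\ge2$. The best previous bounds were $\tilde O((AT)^{2/3})$ and $\Omega(T^{2/3})$. With many arms whose rewards are linear in $d$ features, it is $T(d/T)^{1/(4-2^{3-D})}$ for every $D\ge3$. Thus each further objective raises the exponent of the horizon: the rates are $T^{2/3},T^{5/7},T^{11/15},\dots$, with limit $T^{3/4}$. We also determine the optimal high-probability regret for unrelated arms with many objectives and long horizons, and find that it depends polynomially on the confidence level. The upper bounds come from algorithms that filter arms with random thresholds.
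\end{abstract}

\section{Introduction}\label{sec:intro}

Many sequential decisions are judged by several criteria that have a strict order of importance. A treatment should be safe before it is cheap, and a route should be reliable before it is fast. H\"uy\"uk and Tekin \cite{ht19} modeled such tasks by the lexicographic multiarmed bandit (Lex-MAB). There are $A$ arms, each with $D$ expected rewards, and two arms are compared in the first objective in which they differ. The priority-based regret charges each selection its gap to the optimal arm in that objective.

The difficulty is that ties cannot be identified. A low priority objective matters only among arms that are exactly tied in all earlier objectives, and no number of samples can confirm an exact tie. The main question left open in \cite{ht19} was how much this costs a learner without prior information. The journal version \cite{ht21} showed that $\sqrt T$ regret is impossible by proving an $\Omega(T^{2/3})$ lower bound. This left a polynomial gap in the number of arms, and gave no guarantee for large structured arm sets. Later work on such sets has relied on a bound on the trade-offs between the objectives.

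In this paper we find the minimax regret without any such assumption. For unrelated arms it is $\tilde\Theta(A^{1/3}T^{2/3})$, even when the regret is summed over all $D\ge2$ objectives (Theorem~\ref{thm:exp}). Any number of priority levels therefore costs essentially the same as two. This rate cannot hold with very high probability. At confidence $1-\delta$, with enough objectives and rounds, the optimal regret is larger by the factor $\min\{A,1/\delta\}^{1/3}$ (Theorem~\ref{thm:hp}).

For linear rewards, one might expect that $A$ is simply replaced by the dimension $d$, as happens with one objective. We show that this is false as soon as $D\ge4$. With polynomially many arms, the minimax regret is $\tilde\Theta(T(d/T)^{\beta_D})$ (Theorems~\ref{thm:linup} and~\ref{thm:lin}), where
\[
\beta_2:=\frac13,\qquad \beta_D:=\frac1{4-2^{3-D}}\quad(D\ge3).
\]
The exponent of $T$ stays the same for arbitrarily many arms. Table~\ref{tbl} lists its values.

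\begin{table}[h]
\centering
\caption{Exponent of $T$ in the minimax regret. The column $D=1$ is classical.}\label{tbl}
\smallskip
\begin{tabular}{lccccccc}
\toprule
Number of objectives $D$ & 1&2&3&4&5&6&$\to\infty$\\
\midrule
Fixed number of arms \cite{ht21} & $1/2$&$2/3$&$2/3$&$2/3$&$2/3$&$2/3$&$2/3$\\
Fixed dimension $d\ge D+4$ (this paper) & $1/2$&$2/3$&$2/3$&$5/7$&$11/15$&$23/31$&$3/4$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses related work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:alg} presents the algorithms and the regret bounds, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendix.

\section{Related Work}\label{sec:related}

Tekin and Tur\u{g}ay \cite{tt18} study a contextual bandit with two ordered objectives. For general $D$, \cite{ht19} proposes PF-LEX, which keeps all arms whose confidence intervals are chained to that of the best arm. A chain can contain $A$ arms, and the resulting bound is $\tilde O(AT^{2/3})$ in each objective. The journal version \cite{ht21} adds the $\Omega(T^{2/3})$ lower bound, and \cite{xue24} reports its upper bound as $\tilde O((AT)^{2/3})$. These are the results closest to ours.

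A second line of work assumes that no arm gains more over the optimal arm in one objective than $\lambda$ times its largest loss in the earlier ones. When $\lambda$ is known, the single objective rates in $T$ are attainable up to factors like $1+\lambda+\dots+\lambda^{D-1}$. This has been shown for Lipschitz bandits \cite{xue24,xue25a}, linear bandits \cite{xue25b}, linear reinforcement learning \cite{xue25c}, unrelated arms \cite{xue25d} and low-rank bandits \cite{xue26}. For $D=2$, \cite{xue25a} removes the need to know $\lambda$, but the bound still depends on it. These papers bound the priority-free regret, and their guarantees degenerate near ties, where $\lambda$ is unbounded. Our bounds are uniform over all instances. To our knowledge, they are the first such bounds for lexicographic linear bandits with general $D$ and an unrestricted number of arms.

Several of our tools come from other areas. Random thresholds are a basic device of replicable learning \cite{ilps}, and \cite{hikly} saves samples by refining an estimate only while it is close to the threshold. Exponentially distributed radii are used in graph decompositions \cite{bartal,mpx} to keep nearby points together through many successive cuts. Grids with exponents $1-2^{-k}$ appear in batched bandits \cite{prcs}. The lower bound in Theorem~\ref{thm:exp} is the usual argument for costly exploration \cite{acdk}, and our estimation routine is standard optimal design \cite{ls,mstx}. What we add are the rules that control the cost of exploring arms tied with the optimal arm, and the instances behind the lower bounds in Theorems~\ref{thm:hp} and~\ref{thm:lin}.

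\section{Problem Formulation}\label{sec:problem}

\textbf{System Model:}
There are $A\ge2$ arms $\cA:=[A]$, $D\ge2$ objectives and a known horizon $T\ge2$. In round $t$ the learner selects an arm $a(t)$, possibly at random, and observes a reward vector with mean $(\mu^1_{a(t)},\dots,\mu^D_{a(t)})\in[0,1]^D$. Given the arm, this vector is drawn from a fixed unknown distribution, independently of the past. The noise in each objective is 1-sub-Gaussian and may be dependent across objectives. Our lower bounds use independent standard Gaussian noise.

\medskip\noindent\textbf{Lexicographic Optimality:}
Let $*$ be an arm whose mean vector is lexicographically largest. If arm $a$ has a different mean vector, let $i(a)$ be the first objective in which the two differ, and let $g(a):=\mu_*^{i(a)}-\mu_a^{i(a)}>0$. Otherwise, let $i(a):=\infty$ and $g(a):=0$.

\medskip\noindent\textbf{Types of Arm Structure:}

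\smallskip\noindent\textbf{(Case 1)} Unrelated arms: the means are arbitrary.

\smallskip\noindent\textbf{(Case 2)} Linear rewards: the learner knows features $x_a\in\mathbb R^d$, and $\mu_a^i=\langle x_a,\phi^i\rangle$ for unknown $\phi^1,\dots,\phi^D\in\mathbb R^d$.

\smallskip\noindent We treat Case 1 as the special case in which $d=A$ and the features are the standard basis.

\medskip\noindent\textbf{Regret Definitions:}
The priority-based regret of \cite{ht19} in objective $i$ is $\Reg^i(T):=\sum_{t\le T}g(a(t))\In\{i(a(t))=i\}$. We work with the total
\[
\Reg(T):=\sum_{i=1}^D\Reg^i(T)=\sum_{t=1}^Tg(a(t)),
\]
so our upper bounds also hold in every objective. The minimax regret is
\[
\cR(A,d,D,T):=\sup_{\text{features}}\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \Ex[\Reg(T)],
\]
where the features describe at most $A$ arms in $\mathbb R^d$. It is nondecreasing in $A$, $d$ and $D$, since zero coordinates and zero objectives can be appended. Case 1 corresponds to $\cR(A,A,D,T)$. The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log(ADT)$.

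\begin{remark}
The priority-free regret $\sum_t(\mu_*^i-\mu^i_{a(t)})$, also defined in \cite{ht19}, has no sublinear worst-case bound for $D\ge3$. Take two arms with means $(\frac12,1,0)$ and $(\frac12,0,1)$, and add $\eta>0$ to the first mean of one of them. As $\eta\to0$, the two instances become indistinguishable. In one of them, the expected regret in objective 2 or 3 is then at least $T/2-o(1)$.
\end{remark}

\section{Learning Algorithms and Regret Bounds}\label{sec:alg}

\textbf{An Estimation Routine:}
Fix $\delta\in(0,1]$, with $\delta=1$ for all bounds in expectation, and let
\[
L:=\min\{\log A,2d\}+\log(8DT^2/\delta).
\]
For $U\subseteq\cA$ and $s\in(0,1]$, the routine $\Est(U,s)$ chooses $\lceil16L\min\{|U|,d\}/s^2\rceil$ arms from $U$, with repetition, so as to maximize the determinant of $\sum xx^\top$ on the span of the features of $U$. It plays these arms. From these samples alone, it returns the least squares estimates of $\mu_a^i$ for all $a\in U$ and $i\in[D]$, clipped to $[0,1]$. If $U$ is empty, it does nothing. With high probability the estimates are accurate to $s$ (Lemma~\ref{lem:est}). In Case 1, the routine just plays the arms of $U$ in turn.

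Both algorithms take a tolerance $\tau\in(0,1]$ and use the scales $s_j:=\tau2^{-j}$. They first compute coarse estimates $\tilde\mu$ for all arms. Then they make \emph{attempts} to choose an arm for the remaining rounds. To \emph{abort} means to start a new attempt, keeping $\tilde\mu$. Ties are broken by a fixed rule, and play stops after round $T$ wherever the algorithm is. Whenever a tuning below gives $\tau\ge1$, the stated bound is at least $T$ and holds for any learner.

\medskip\noindent\textbf{A Learning Algorithm for Case 1:}
\emph{Random Threshold Lexicographic Elimination} (RT-LEX) is given in Algorithm~\ref{alg:rt}. For each objective in turn, it discards the arms below a threshold slightly under the best remaining mean. It does not try to keep $*$. Discarding $*$ is harmless if all arms tied with $*$ so far are discarded too, because the survivors are then charged in an objective in which they are nearly optimal. Therefore RT-LEX samples the arms near the threshold until it knows on which side they lie.

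These samples are costly only if $*$ is also near the threshold. At scale $s_j$ this has probability $O(2^{-j})$. Since the exponential distribution is memoryless, the same bound holds for all $D$ objectives together. A quota limits the number of arms sampled at this scale to roughly $A2^{-j}$. The two factors $2^{-j}$ cancel the factor $4^j$ in the number of samples per arm.

\begin{algorithm}[h]
\caption{RT-LEX}\label{alg:rt}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\tau$, $\delta$, an integer $J\ge1$. Set $\Lambda=\log(4D)$ and $q_j=16JA2^{-j}$
\STATE $\tilde\mu\gets\Est(\cA,\tau)$
\STATE \textbf{Start of an attempt:} $F_0\gets\cA$, and $c_j\gets0$ for all $j\in[J]$
\FOR{$i=1,\dots,D$}
\STATE Draw $E_i\sim\mathrm{Exp}(1)$ and set $\theta_i\gets\max_{a\in F_{i-1}}\tilde\mu_a^i-(4\Lambda+2)\tau+4\tau E_i$
\STATE If $E_i>\Lambda$, abort. Otherwise set $U\gets F_{i-1}$ and $\hat\mu\gets\tilde\mu$
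\FOR{$j=1,\dots,J$}
\STATE $U\gets\{a\in U:|\hat\mu_a^i-\theta_i|\le s_{j-1}\}$ and $c_j\gets c_j+|U|$. If $c_j>q_j$, abort
\STATE Replace $\hat\mu_a$, $a\in U$, by the output of $\Est(U,s_j)$
\ENDFOR
\STATE $F_i\gets\{a\in F_{i-1}:\hat\mu_a^i>\theta_i\}$
\ENDFOR
\STATE Select any arm of $F_D$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exp}
In Case 1,
\[
\tfrac14\min\{T,(A-1)^{1/3}T^{2/3}\}\le\cR(A,A,D,T)\le CA^{1/3}T^{2/3}\log^{5/3}(ADT).
\]
RT-LEX attains the upper bound with $\tau=(A\log^2(ADT)/T)^{1/3}$ and $J=\lceil\log_2(16T)\rceil$.
\end{theorem}

RT-LEX accepts a large regret on the rare event that a threshold falls very close to $*$. The next theorem shows that every learner must have such a heavy tail.

\begin{theorem}\label{thm:hp}
In Case 1, let $\delta\in(0,1)$ and $A_\delta:=\min\{A,1/\delta\}$. When RT-LEX is run with $\tau=(AA_\delta/T)^{1/3}$ and $J=\lceil\log_2(16T/\delta)\rceil$, with probability at least $1-\delta$,
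\[
\Reg(T)\le C(AA_\delta)^{1/3}T^{2/3}\log^4(ADT/\delta).
\]
Conversely, let $A\ge4$, $\delta\le1/240$, $D\ge2+\log_2A$ and $T\ge A^5$. For every learner there is an instance on which, with probability greater than $\delta$,
\[
\Reg(T)\ge c\,(AA_\delta/\log A)^{1/3}T^{2/3}.
\]
\end{theorem}

In particular, the earlier rate $(AT)^{2/3}$ is optimal in this regime when $\delta\le1/A$. An analysis that holds with probability $1-1/T$ could not have given Theorem~\ref{thm:exp}.

\begin{remark}
Prior information on a subset of the objectives is another direction proposed in \cite{ht19}. If $\mu_*^i$ is unknown in two objectives, the lower bound of Theorem~\ref{thm:exp} still holds: place its instances in those two objectives. If it is unknown in at most one, $\tilde O(\sqrt{AT})$ regret is attainable. Among the arms whose confidence intervals contain all the known values, select the one with the largest upper confidence bound in the unknown objective. When the intervals are valid, $*$ is a candidate, so $g(a(t))$ is at most the length of the interval of $a(t)$. These lengths sum to $\tilde O(\sqrt{AT})$.
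\end{remark}

\medskip\noindent\textbf{A Learning Algorithm for Case 2:}
With many arms, every threshold may have arms so close to it that they cannot be classified in $T$ rounds. RT-LEX must then stop refining early, and we obtain the rate $T^{3/4}$. To do better, \emph{Bisected Threshold Lexicographic Elimination} (BT-LEX), given in Algorithm~\ref{alg:bt} for $D\ge3$, also controls how much an unclassified arm can cost.

Stage $i$ looks for the best arm $b$ in objective $i$ among the arms that clear the thresholds of objectives $2,\dots,i-1$. The best value is a bounded monotone function of these thresholds, so it changes little across a small window at a random position. BT-LEX reveals the binary digits of the thresholds one at a time, and aborts if an unclassified arm is much better than $b$. Stage $i$ uses only $J_i$ digits, which leaves fresh randomness for the next stage. The parameters are
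\begin{gather*}
J_k:=\lceil(1-2^{2-k})\log_2(1/\tau)\rceil\quad(2\le k<D),\qquad J_D:=\lceil\log_2T\rceil,\\
\Gamma:=28D^2(J_D+1),\qquad\gamma_{i,j}:=\Gamma\,2^{J_{i-1}-j}.
\end{gather*}
With $z_k$ and $\xi_k$ as in the algorithm, the threshold of objective $k$ and its truncation to $j$ digits are
\[
\theta_k:=z_k-2\tau+\tau\xi_k,\qquad\theta_{k,j}:=z_k-2\tau+s_j\lfloor2^j\xi_k\rfloor.
\]

\begin{algorithm}[h]
\caption{BT-LEX}\label{alg:bt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\tau$
\STATE $\tilde\mu\gets\Est(\cA,\tau)$ and $F\gets\{a\in\cA:\tilde\mu_a^1\ge\max_{a'}\tilde\mu^1_{a'}-2\tau\}$
\STATE \textbf{Start of an attempt:} $b\gets$ a maximizer of $\tilde\mu^2$ over $F$
\FOR{stage $i=3,\dots,D$}
\STATE Set $z_{i-1}\gets\tilde\mu_b^{i-1}$ and $U\gets F$. Draw $\xi_{i-1}$ uniformly from $[0,1)$
\FOR{$j=0,\dots,J_i$}
\STATE $\hat\mu\gets\Est(U,s_j)$, and $\hat m(a)\gets\min_{2\le k<i}(\hat\mu_a^k-\theta_{k,j})$ for $a\in U$
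\STATE $b\gets$ a maximizer of $\tilde\mu^i$ over $\{b\}\cup\{a\in U:\hat m(a)>4s_j\}$
\STATE $U\gets\{a\in U:|\hat m(a)|\le4s_j,\ \tilde\mu_a^i>\tilde\mu_b^i\}$
\STATE If $\tilde\mu_a^i-\tilde\mu_b^i>\gamma_{i,j}$ for some $a\in U$, abort
\ENDFOR
\ENDFOR
\STATE Select $b$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linup}
In Case 2, when $D\ge3$ and BT-LEX is run with $\tau=(dL/T)^{\beta_D}$,
\[
\Ex[\Reg(T)]\le CD^4(\log T)^2\,T\,(dL/T)^{\beta_D}.
\]
For every $D$, when RT-LEX is run with $\tau=(dL/T)^{1/4}$ and $J=\lceil\log_2(1/\tau)\rceil$,
\[
\Ex[\Reg(T)]\le C(\log D)\,(dL)^{1/4}T^{3/4}.
\]
\end{theorem}

Since $L\le2d+\log(8DT^2)$, these bounds do not deteriorate as $A\to\infty$. The next theorem shows that the better of the two is optimal for every number of objectives.

\begin{theorem}\label{thm:lin}
Let $D_T:=2+\lceil\log_2\log_2T\rceil$ and $\bar D:=\min\{D,D_T\}$, and suppose that $T\ge d\ge\bar D+4$.

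\smallskip\noindent(i) If $A\ge T$, then
\[
c\,\bar D^{-4/3}\,T(d/T)^{\beta_D}\le\cR(A,d,D,T)\le C\big(\bar D^4\log^2T+\log D\big)\,T(dL/T)^{\beta_D}.
\]
(ii) If $D\ge D_T$, then for every $A\ge2$,
\[
\cR(A,d,D,T)=\tilde\Theta\big(\min\{A^{1/3}T^{2/3},\ d^{1/4}T^{3/4}\}\big).
\]
\end{theorem}

By part (ii), linear structure can be of no help. With $O(\log\log T)$ objectives, up to $T^{1/4}$ arms in dimension $O(\log\log T)$ can be as hard as the same number of unrelated arms, up to logarithmic factors.

The lower bounds use a \emph{ladder} of arms. Each rung is slightly worse than the previous one in objective 2 and lexicographically better in objectives $3,\dots,D$. An undetectable change of the means ties any chosen rung with an arm of the next rung and makes that arm optimal. Hence every rung but the last is risky, and the last is costly in objective 2. Objectives $3,\dots,D$ act as the digits of a counter. More digits allow longer ladders with large steps, which is why the exponent depends on $D$.

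\section{Conclusion and Future Work}\label{sec:conc}

We determined the cost of lexicographic learning without prior information, up to logarithmic factors. With unrelated arms, the whole polynomial cost is paid at the second objective. With linear rewards, every objective beyond the third raises the exponent of the regret, and $T^{3/4}$ is the limit.

Some questions remain. We have not determined the logarithmic factors, or the dependence on $A$ when $d<A<T$ and $D\ge4$ is fixed. For exponentially many arms, our bounds agree in $T$ but differ by a factor $d^{\beta_D}$. Finally, the algorithms use linearity only through $\Est$, which evaluates a set of arms while playing only arms of that set. Constructing such routines for richer models would extend the upper bounds to them.

\appendix
\section{Appendix}

\subsection{Preliminaries}

\begin{lemma}\label{lem:est}
A call $\Est(U,s)$ lasts at most $17L\min\{|U|,d\}/s^2$ rounds. Given the past, with probability at least $1-\delta/(4T^2)$, all its estimates are within $s$ of the true means.
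\end{lemma}

\begin{proof}
The bound on the length $n$ of the call is immediate. Work in the span of the features of $U$, and let $r$ be its dimension. The case $r=0$ is trivial. Otherwise the chosen matrix $V=\sum xx^\top$ is invertible.

Fix $a\in U$, and let $h:=x_a^\top V^{-1}x_a$ and $V':=V+x_ax_a^\top$. Removing a vector $y$ from the $n+1$ vectors that form $V'$ multiplies its determinant by $1-y^\top V'^{-1}y$. The $n+1$ numbers $y^\top V'^{-1}y$ sum to $r$. By the maximality of $\det V$, the smallest belongs to $x_a$, and it equals $h/(1+h)$. Hence $h\le r/(n+1-r)\le2r/n\le s^2/(8L)$.

The least squares error for $\mu_a^i$ is sub-Gaussian with variance proxy $h$, so its absolute value exceeds $s$ with probability at most $2e^{-4L}$. If $\log A\le2d$, a union bound over arms and objectives finishes the proof. Otherwise, note that the error is at most $\sqrt h\,\|\zeta\|$, where $\zeta:=V^{-1/2}\sum_tx_{a(t)}\epsilon_t$ and $\epsilon_t$ is the noise in objective $i$. The inner product of $\zeta$ with any unit vector is 1-sub-Gaussian. A $1/2$-net of the unit sphere with at most $5^d$ points gives $\Pr(\|\zeta\|>\sqrt{8L})\le5^de^{-L}$. Since $5<e^2$, a union bound over objectives finishes the proof.
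\end{proof}

We use two conventions in all upper bounds.

\emph{Accurate estimates.} We analyze the process in which every output of $\Est(U,s)$ is replaced by the nearest point within $s$ of the true mean, and in which the attempts continue past round $T$. Regret is still counted only up to round $T$. At most $T$ nonempty calls begin in the first $T$ rounds. By Lemma~\ref{lem:est}, this process and the real one select the same arms in those rounds with probability at least $1-\delta/(4T)$. In particular, their expected regrets differ by less than 1.

\emph{Summing over attempts.} Probabilities and expectations for one attempt are conditional on the history before it. We will show that an attempt aborts with probability at most $1/2$, so attempt $r$ starts with probability at most $2^{1-r}$. Consequently, if a nonnegative quantity has expectation at most $x$ in each attempt, its sum over all attempts has expectation at most $2x$.

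For the lower bounds we use the following consequence of the divergence decomposition and Pinsker's inequality.

\begin{fact}[see Chapters 14 and 15 of \cite{ls}]\label{fact}
Suppose that two instances with independent standard Gaussian noise differ only in one objective, where the means of the arms in a set $V$ differ by $s$. Let $t_0\le T$ be a stopping time, let $N_V$ be the number of selections from $V$ up to $t_0$, and let $Z\in[0,n]$ be determined by the history up to $t_0$. Then the expectations under the two instances satisfy $|\Ex Z-\Ex'Z|\le\frac{ns}2\sqrt{\Ex N_V}$.
\end{fact}

\subsection{Proof of Theorem \ref{thm:exp}}

We analyze RT-LEX for arbitrary features, $\tau$ and $J$. Call iteration $j$ for objective $i$ \emph{step $(i,j)$}. Accuracy of the estimates gives two properties.
\begin{itemize}
\item[(a)] Every arm counted or sampled in step $(i,j)$ has $|\mu_a^i-\theta_i|\le2s_{j-1}=4s_j$.
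\item[(b)] If $F_i$ is computed, $a\in F_{i-1}$ and $|\mu_a^i-\theta_i|>s_J$, then $a\in F_i$ if and only if $\mu_a^i>\theta_i$.
\end{itemize}
For (b), note that an arm leaves $U$ only when its estimate is farther from $\theta_i$ than its accuracy, and an arm that never leaves $U$ has final accuracy $s_J$. Also, $F_i$ is nonempty. Indeed, if $E_i\le\Lambda$, the maximizer of $\tilde\mu^i$ has $\tilde\mu_a^i\ge\theta_i+2\tau$, so it leaves $U$ at once and is kept.

For $j\in[J]$, let $C_j(a)$ be the number of objectives $i$ for which the attempt draws $\theta_i$, $a\in F_{i-1}$, and $|\mu_a^i-\theta_i|\le4s_j$.

\begin{lemma}\label{lem:near}
For all $a\in\cA$ and $j\in[J]$, $\Ex[C_j(a)]\le4\cdot2^{-j}$. An attempt of RT-LEX aborts with probability at most $1/2$.
\end{lemma}

\begin{proof}
Given the past, $\theta_i$ is a constant plus $4\tau E_i$. Thus $\Pr(\theta_i\ge x-u)\le e^{u/(2\tau)}\Pr(\theta_i>x+u)$ for all $x$ and all $u\ge0$. Take $x=\mu_a^i$ and $u=4s_j$. Since $e^y-1\le2y$ on $[0,1]$, given the past we have
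\[
\Pr(|\theta_i-\mu_a^i|\le4s_j)\le4\cdot2^{-j}\,\Pr(\theta_i>\mu_a^i+4s_j).
\]
Multiply by the indicator that the attempt reaches objective $i$ with $a\in F_{i-1}$, take expectations, and sum over $i$. The events on the right are then disjoint: by (b), after any of them the attempt aborts or discards $a$. This proves the first claim.

By (a), $c_j\le\sum_aC_j(a)$. By Markov's inequality, quota $q_j$ is exceeded with probability at most $1/(4J)$. Some $E_i$ exceeds $\Lambda$ with probability at most $De^{-\Lambda}=1/4$. A union bound proves the second claim.
\end{proof}

Call a selection of arm $a$ \emph{expensive} if $g(a)>(4\Lambda+5)\tau$.

\begin{lemma}\label{lem:cheap}
Suppose that $C_J(*)=0$. Then the final arm, if the attempt reaches it, is not expensive. Moreover, step $(i,j)$ contains expensive selections only if objective $i$ is counted in $C_j(*)$.
\end{lemma}

\begin{proof}
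First, if $a\in F_k$ and $a$ is tied with $*$ in objectives $1,\dots,k$, then $*\in F_k$. This follows by induction on $k$. Once $*\in F_{k-1}$, the assumption gives $|\mu_*^k-\theta_k|>s_J$, and (b) applies to both arms.

Now let $a$ be sampled in step $(i,j)$ with $k:=i(a)\le i$, or let $a$ be a suboptimal final arm and $k:=i(a)$. Then $*\in F_{k-1}$, so
\[
\mu_*^k\le\max_{a'\in F_{k-1}}\tilde\mu_{a'}^k+\tau\le\theta_k+(4\Lambda+3)\tau.
\]
Either $a\in F_k$, or $k=i$ and (a) applies. In both cases $\mu_a^k\ge\theta_k-2\tau$, so $a$ is not expensive. Finally, if $a$ is sampled in step $(i,j)$ and $i(a)>i$, then $*\in F_{i-1}$ and $\mu_*^i=\mu_a^i$. By (a), objective $i$ is counted in $C_j(*)$.
\end{proof}

\emph{Upper bound.} Let $X_j$ be the number of expensive selections that an attempt makes at scale $s_j$ if $C_J(*)=0$, and let $X_j:=0$ otherwise. The sets sampled at this scale have total size at most $q_j$. By Lemmas~\ref{lem:est} and~\ref{lem:cheap},
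\begin{equation}\label{eq:X}
X_j\le\frac{17L4^j}{\tau^2}\min\{q_j,d\}\,C_j(*)\qquad\text{and}\qquad X_j\le\frac{17L4^j}{\tau^2}\,q_j\,\In\{q_j\ge1\}.
\end{equation}
Lemma~\ref{lem:near} gives $\Ex X_j\le68L\tau^{-2}\min\{16JA,2^jd\}$. If $C_J(*)\ge1$, which has probability at most $4\cdot2^{-J}$, we charge the attempt a regret of $T$. Summing over attempts and adding the initial call,
\begin{equation}\label{eq:master}
\Ex[\Reg(T)]\le1+(4\Lambda+5)\tau T+\frac{8T}{2^J}+\frac L{\tau^2}\Big(17\min\{A,d\}+136\min\{16J^2A,2^{J+1}d\}\Big).
\end{equation}
With the stated $J$ and $\ell:=\log(ADT)$, this is at most $C(\ell\tau T+A\ell^3/\tau^2)$. The stated $\tau$ gives the upper bound.

\emph{Lower bound.} It suffices to take $D=2$. Fix a learner with worst-case expected regret $R\le T/4$. Let arm 1 have means $(\frac12,1)$ and all other arms $(\frac12,0)$. Each selection of another arm costs 1, so some arm $v\ne1$ is selected at most $R/(A-1)$ times in expectation.

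Raise $\mu_v^1$ by $s:=\frac12\min\{1,\sqrt{(A-1)/R}\}$. By Fact~\ref{fact}, $v$ is now selected at most $T/4+T/4$ times in expectation, and every other selection costs $s$. Hence $R\ge sT/2$, which gives $R\ge\frac14\min\{T,(A-1)^{1/3}T^{2/3}\}$. \qed

\subsection{Ladder Instances}\label{sec:ladder}

Let $D\ge3$. Choose positive integers $w$ and $B_1,\dots,B_{D-2}$ with $K:=\prod_lB_l\ge4$, and a number $0<s\le1/(2K)$. There are $K$ \emph{rungs}. Each rung $k\in\{0,\dots,K-2\}$ consists of $w$ arms $(k,v)$, $v\in[w]$. Rung $K-1$ consists of one \emph{terminal} arm.

Write $k$ in the mixed radix system with bases $B_1,\dots,B_{D-2}$. Its digits are $k_l\in\{0,\dots,B_l-1\}$, the most significant first. In the \emph{base instance}, with law $\Pr_0$, every arm of rung $k$ has means
\[
\Big(\frac12,\ \ \frac12-s\min\{k,K-2\},\ \ \frac{k_1}{B_1},\ \dots,\ \frac{k_{D-2}}{B_{D-2}}\Big).
\]
Rung 0 is optimal, and the terminal arm has gap $s(K-2)\ge sK/2$.

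For $k\le K-2$, let $l$ be the first digit in which $k$ and $k+1$ differ, and set $g_k:=1/B_l$. This digit increases by one. With $M_l:=B_1\cdots B_l$, at most $M_l$ values of $k$ correspond to a given $l$, so
\begin{equation}\label{eq:S}
S:=\sum_{k=0}^{K-2}\frac1{g_k}\le\sum_{l=1}^{D-2}M_lB_l.
\end{equation}

We modify the base instance in two ways. To \emph{raise} an arm is to add $s$ to its mean in objective 2. To \emph{tilt at $k$} is to set the mean in objective 1 of each rung $k'$ to
\[
\frac12-\eta\,\frac{(k'-k)(k'-k-1)}{K^2},\qquad0<\eta\le\frac12.
\]
This is largest exactly on rungs $k$ and $k+1$. All means stay in $[0,1]$. As $\eta\to0$, the law of the $T$ rounds converges in total variation to its law without the tilt.

\begin{lemma}\label{lem:trap}
Tilt at $k\le K-2$. If $k=K-2$, raise no arm. If $k<K-2$, raise any set of nonterminal arms that contains an arm of rung $k+1$ and no arm of rung $k$. Then every arm $a$ of rung $k$ has $g(a)=g_k$.
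\end{lemma}

\begin{proof}
The arms that are lexicographically best in the first two objectives are those of rung $k$ together with the raised arms of rung $k+1$, or together with the terminal arm if $k=K-2$. In the remaining objectives rung $k+1$ is better, and the first difference is $g_k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hp}}

\emph{Upper bound.} Let $j_0:=\lceil\log_2(16/\delta)\rceil\le J$. We exclude three events.
\begin{itemize}
\item The real process differs from the accurate one. This has probability at most $\delta/4$.
\item There are more than $\lceil\log_2(4/\delta)\rceil$ attempts. This has probability at most $\delta/4$.
\item Some attempt has $C_{j_0}(*)\ge1$. By Lemma~\ref{lem:near}, this has probability at most $8\cdot2^{-j_0}\le\delta/2$.
\end{itemize}
Outside these events, every attempt has $C_j(*)=0$ for $j_0\le j\le J$. By \eqref{eq:X}, $X_j$ vanishes unless $2^j\le\min\{16/\delta,16JA\}\le16JA_\delta$, and always $X_j\le272LJA2^j/\tau^2$. So each attempt makes at most $CLJ^2AA_\delta/\tau^2$ expensive selections. Therefore
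\[
\Reg(T)\le(4\Lambda+5)\tau T+C\log(4/\delta)\,LJ^2AA_\delta/\tau^2,
\]
and the stated $\tau$ gives the bound.

\emph{Lower bound.} Let $K\ge4$ be the largest power of two not exceeding $\min\{A,1/(60\delta)\}$, and let $w:=\lfloor A/K\rfloor$. Take $\log_2K$ bases equal to 2 and the others equal to 1, so that all $g_k=1/2$. Add copies of the terminal arm until there are $A$ arms. Set
\[
\ell:=\log(4A),\qquad Y:=(K^2wT^2/\ell)^{1/3},\qquad N:=\lfloor Y/2\rfloor,\qquad s:=\sqrt{w/(4N\ell)}.
\]
We have $Y\ge2$, so $N\ge Y/4$. From $T\ge A^5\ge K^5w$ we get $KN\le T/2$ and $N\ell\ge K^4w/4\ge K^2w$. The latter gives $s\le1/(2K)$, as required. Also $K\ge A_\delta/120$ and $Kw\ge A/2$. It therefore suffices to find an instance on which $\Reg(T)\ge N/3$ with probability greater than $\delta$.

Suppose that, with $\Pr_0$-probability at least $1/2$, terminal arms are selected at least $T/2$ times. On this event the regret is at least $sKT/4=Y^{3/2}/(8\sqrt N)\ge N/3$, and we are done. Otherwise, with $\Pr_0$-probability at least $1/2$, some nonterminal rung is selected $N$ times. Let $\kappa$ be the first rung to reach $N$ selections, and let $t_0$ be the round in which it does.

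Generate the noise sequence of each arm in advance. Let $W$ be the event that, for every arm and every $n\le2N/w$, the first $n$ noise terms in objective 2 sum to at least $-1/s$. The maximal inequality for Gaussian random walks gives $\Pr_0(W^c)\le A\exp(-w/(4Ns^2))=1/4$. Hence some $k$ satisfies $\Pr_0(\kappa=k,\,W)\ge1/(4K)$.

If $k=K-2$, let $\Pr':=\Pr_0$. If $k<K-2$, let $\Pr_v$ be the law when only arm $(k+1,v)$ is raised. On $\{\kappa=k\}$, rung $k+1$ has fewer than $N$ selections at time $t_0$, so at least half of its arms have at most $2N/w$. For each such arm $(k+1,v)$, on $W$, the likelihood ratio of $\Pr_v$ to $\Pr_0$ at time $t_0$ is at least $\exp(-1-s^2N/w)\ge e^{-2}$. Thus
\[
\frac1w\sum_{v=1}^w\Pr_v(\kappa=k)\ge\frac{e^{-2}}2\cdot\frac1{4K}>\frac1{60K},
\]
and we let $\Pr'$ be the $\Pr_v$ with the largest term.

In both cases $\Pr'(\kappa=k)>1/(60K)\ge\delta$. This strict inequality survives a tilt at $k$ with small enough $\eta$. By Lemma~\ref{lem:trap}, the regret on $\{\kappa=k\}$ is then at least $N/2$. \qed

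\subsection{Proof of Theorem \ref{thm:linup}}

We may assume $dL<T$. For RT-LEX we have $1/\tau\le2^J\le2/\tau$ and $dL/\tau^3=\tau T$, so \eqref{eq:master} is at most $C\Lambda\tau T$, as claimed.

We turn to BT-LEX. Since $\tau\ge T^{-1/3}$, we have $0=J_2\le J_3\le\dots\le J_D$. Accuracy of $\tilde\mu$ gives $*\in F$ and $\mu_*^1-\mu_a^1\le4\tau$ for all $a\in F$. Within an attempt, define the \emph{margin} of arm $a$ in stage $i$ as
\[
m_i(a):=\min_{2\le k<i}(\mu_a^k-\theta_k).
\]
Since $|\theta_k-\theta_{k,j}|\le s_j$, the estimates in step $(i,j)$ satisfy $|\hat m(a)-m_i(a)|\le2s_j$.

\begin{lemma}\label{lem:inv}
Throughout stage $i$, $m_i(b)>0$ and $\tilde\mu_b^i$ does not decrease. After $U$ is updated in step $(i,j)$, all arms of $U$ satisfy $|m_i(a)|\le6s_j$, and all arms of $F\setminus U$ with $m_i(a)\ge-2s_j$ satisfy $\tilde\mu_a^i\le\tilde\mu_b^i$.
\end{lemma}

\begin{proof}
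At the start of stage $i$, $\mu_b^{i-1}\ge z_{i-1}-\tau>\theta_{i-1}$, and $b$ clears the earlier thresholds by induction. An arm replaces $b$ only if $\hat m(a)>4s_j$, which implies $m_i(a)>0$. Monotonicity is clear from the update of $b$. An arm stays in $U$ only if $|\hat m(a)|\le4s_j$, which implies $|m_i(a)|\le6s_j$. Finally, consider an arm that left $U$ in a step $(i,j')$ with $j'\le j$. Either $\tilde\mu_a^i\le\tilde\mu_b^i$ after that step, or $\hat m(a)<-4s_{j'}$, in which case $m_i(a)<-2s_{j'}\le-2s_j$.
\end{proof}

\begin{lemma}\label{lem:abort}
An attempt of BT-LEX aborts with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix a step $(i,j)$ and let $\theta:=(\theta_2,\dots,\theta_{i-1})$. For $y=(y_2,\dots,y_{i-1})$ define
\[
f(y):=\max\{\tilde\mu_a^i:a\in F,\ \mu_a^k\ge y_k\text{ for }2\le k<i\}\in[0,1],
\]
with $\max\emptyset:=0$. By Lemma~\ref{lem:inv}, after the update in step $(i,j)$ we have $\tilde\mu_b^i\ge f(\theta+7s_j\mathbf 1)$, and $\tilde\mu_a^i\le f(\theta-7s_j\mathbf 1)$ for all $a\in U$. An abort in this step therefore implies
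\[
G:=f(\theta-7s_j\mathbf 1)-f(\theta+7s_j\mathbf 1)>\gamma_{i,j}.
\]
Note that $G\ge0$ always.

Condition on the history before stage $i$, on the event that this stage is reached, and on the first $J_{i-1}$ binary digits of $\xi_2,\dots,\xi_{i-1}$. Here the history includes only the digits that the algorithm has used, and the earlier stages use no others. Hence $f$ and $z_2,\dots,z_{i-1}$ are fixed, and $\theta$ is uniform on a cube of side $s_{J_{i-1}}$. The laws of $\theta-7s_j\mathbf 1$ and $\theta+7s_j\mathbf 1$ are then within total variation distance $14Ds_j/s_{J_{i-1}}$. So the conditional expectation of $G$ is at most $14D2^{J_{i-1}-j}$.

By Markov's inequality, step $(i,j)$ aborts with probability at most $14D/\Gamma$. There are at most $D(J_D+1)$ steps, and the claim follows from the choice of $\Gamma$.
\end{proof}

Let $\rho:=\min_k|\mu_*^k-\theta_k|$, where the minimum is over the thresholds drawn in the attempt, and let $I_j:=\In\{\rho\le24s_j\}$. Then $|m_i(*)|\ge\rho$ in every stage. Given the past, each threshold is uniform on an interval of length $\tau$, so
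\begin{equation}\label{eq:I}
\Ex I_j\le48D2^{-j}.
\end{equation}
Define $Q:=9\tau+\sum_{k=3}^{D-1}\gamma_{k,J_k}I_{J_k}$.

\begin{lemma}\label{lem:gap}
If arm $a$ is sampled in step $(i,j)$ with $j\ge1$, then
\[
g(a)\le\begin{cases}Q+I_j&\text{if }j\le J_{D-1}+2,\\ Q+8\gamma_{D,j}I_j&\text{if }j\ge J_{D-1}+3.\end{cases}
\]
If the attempt reaches its final arm $b$ within the first $T$ rounds, then $g(b)\le Q$.
\end{lemma}

\begin{proof}
We first prove the following statement about an arm $a\in F$ in stage $i$.
\begin{quote}
$(\dagger)$ Suppose that $k:=i(a)<i$ and $m_i(a)\ge-6\tau$. If $k\ge3$, suppose also that $m_k(a)\ge-2s_{J_k}$. Then $g(a)\le Q$.
\end{quote}
If $k=1$, then $g(a)\le4\tau$. If $k\ge2$, then $\mu_a^k\ge\theta_k-6\tau\ge z_k-8\tau$, so $g(a)\le9\tau+\tilde\mu_*^k-z_k$. For $k=2$ we have $\tilde\mu_*^2\le z_2$. For $k\ge3$ we have $m_k(*)=m_k(a)\ge-2s_{J_k}$, and we apply Lemma~\ref{lem:inv} to $*$ in step $(k,J_k)$. If $*\notin U$ after that step, then $\tilde\mu_*^k\le z_k$. If $*\in U$, then $\rho\le6s_{J_k}$, so $I_{J_k}=1$, and $\tilde\mu_*^k\le z_k+\gamma_{k,J_k}$ because the step did not abort. This proves $(\dagger)$.

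Now let a suboptimal arm $a$ be sampled in step $(i,j)$ with $j\ge1$, and let $k:=i(a)$. It belonged to $U$ after step $(i,j-1)$, so $|m_i(a)|\le12s_j\le6\tau$. If $k\ge i$, then $m_i(*)=m_i(a)$, and hence $I_j=1$.

Suppose that $j\le J_{D-1}+2$. Since $g(a)\le1$, we may assume $I_j=0$, and so $k<i$. If $k\ge3$, then $m_k(*)=m_k(a)\ge m_i(a)\ge-12s_j$, while $|m_k(*)|\ge\rho>24s_j$. This forces $m_k(a)>0$. Thus $(\dagger)$ applies.

Suppose that $j\ge J_{D-1}+3$. Then $i=D$ and $m_D(a)\ge-12s_j\ge-2s_{j-3}$. If $k<D$, then $(\dagger)$ applies because $j-3\ge J_{D-1}$. If $k=D$, then $I_j=1$ and $m_D(*)\ge-2s_{j-3}$. Let $b'$ be the value of $b$ after step $(D,j-3)$. That step did not abort, so Lemma~\ref{lem:inv} gives $\tilde\mu_*^D\le\tilde\mu_{b'}^D+\gamma_{D,j-3}$. Arm $a$ stayed in $U$, so $\tilde\mu_a^D>\tilde\mu_{b'}^D$. Hence $g(a)\le2\tau+\gamma_{D,j-3}=2\tau+8\gamma_{D,j}$.

Finally, the final arm has $m_D(b)>0$, so $(\dagger)$ applies if $i(b)<D$. A nonempty call in step $(D,J_D)$ lasts more than $T$ rounds. So if the final arm is reached within $T$ rounds, $U$ is empty at the end. If $i(b)=D$, then $m_D(*)=m_D(b)>0$, and Lemma~\ref{lem:inv} gives $\tilde\mu_*^D\le\tilde\mu_b^D$. Hence $g(b)\le2\tau$.
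\end{proof}

A call at scale $s_j$ lasts at most $n_j:=17dL4^j/\tau^2$ rounds. We charge 1 for every round of the steps with $j=0$ and use Lemma~\ref{lem:gap} for all other rounds. Beyond $9\tau$ per round, an attempt then incurs regret at most
\[
T\sum_{k=3}^{D-1}\gamma_{k,J_k}I_{J_k}+Dn_0+D\sum_{j=1}^{J_{D-1}+2}n_jI_j+\sum_{j=J_{D-1}+3}^{J_D}8\gamma_{D,j}n_jI_j.
\]
By \eqref{eq:I}, the expectation of this quantity is at most
\begin{equation}\label{eq:attempt}
CD\Gamma\Big(T\sum_{k=3}^{D-1}2^{J_{k-1}-2J_k}+J_D\,\frac{dL\,2^{J_{D-1}}}{\tau^2}\Big).
\end{equation}
The choices of $J_k$ and $\tau$ balance these terms:
\[
2^{J_{k-1}-2J_k}\le2\tau^{-(1-2^{3-k})+2(1-2^{2-k})}=2\tau,\qquad\frac{dL\,2^{J_{D-1}}}{\tau^2}\le2dL\,\tau^{-3+2^{3-D}}=2\tau T.
\]
So \eqref{eq:attempt} is at most $CD^4(\log T)^2\tau T$. By Lemma~\ref{lem:abort}, summing over attempts at most doubles this. Adding $9\tau T$ and the initial call, which lasts at most $n_0\le34\tau T$ rounds, completes the proof. \qed

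\subsection{Proof of Theorem \ref{thm:lin}}

\begin{lemma}\label{lem:lower}
Take $D$, $w$, $K$ and $S$ as in Section~\ref{sec:ladder}, with $A\ge Kw$ and $d\ge D+2+2w$. For every integer $N$ with $K^2w\le N\le T$,
\[
\cR(A,d,D,T)\ge\frac1{16}\min\Big\{\frac NS,\ KT\sqrt{\frac wN}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $s:=\frac12\sqrt{w/N}\le1/(2K)$. Give arm $(k,v)$ the feature vector
\[
\Big(1,\ \frac kK,\ \frac{k^2}{K^2},\ \frac{\min\{k,K-2\}}K,\ \frac{k_1}{B_1},\dots,\frac{k_{D-2}}{B_{D-2}},\ e_{(k\bmod2,\,v)}\Big)\in\mathbb R^{D+2+2w},
\]
where the $e_{(p,v)}$ form the standard basis of $\mathbb R^{2w}$. The terminal arm has the same form, with $k=K-1$ and zero in the last block. Let $V_{p,v}$ be the set of nonterminal arms $(k,v)$ with $k\equiv p\pmod2$. The base instance is linear in these features. It remains so after any tilt and after raising any one set $V_{p,v}$.

Fix a learner whose worst-case expected regret for these features is $R$. Let $t_0$ be the round of the $N$th selection of a nonterminal arm, or $T$ if there is no such round. Let $N_k$ be the number of selections of rung $k$ up to $t_0$. We bound $\Ex_0\sum_{k\le K-2}N_k$ from both sides.

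Fix $p\in\{0,1\}$ and let $\mathcal K_p:=\{k\le K-3:k+1\equiv p\pmod 2\}$. Choose $v$ such that, under $\Pr_0$, the expected number of selections from $V_{p,v}$ up to $t_0$ is at most $N/w$. Let $\Ex'$ refer to the instance with $V_{p,v}$ raised and no tilt. For $k\in\mathcal K_p$, tilt this instance at $k$. By Lemma~\ref{lem:trap}, the expectation of $N_k$ is then at most $R/g_k$. Letting $\eta\to0$ gives $\Ex'N_k\le R/g_k$. Fact~\ref{fact}, applied to $\sum_{k\in\mathcal K_p}N_k\in[0,N]$, now yields
\[
\Ex_0\sum_{k\in\mathcal K_p}N_k\le R\sum_{k\in\mathcal K_p}\frac1{g_k}+\frac N4.
\]
In the same way, tilting the base instance at $K-2$ gives $\Ex_0N_{K-2}\le R/g_{K-2}$. Adding the three inequalities,
\begin{equation}\label{eq:up}
\Ex_0\sum_{k\le K-2}N_k\le RS+\frac N2.
\end{equation}

Let $N'$ be the number of nonterminal selections in all $T$ rounds. In the base instance the terminal arm has gap at least $sK/2$, so $\Ex_0N'\ge T-2R/(sK)$. Moreover, $\sum_{k\le K-2}N_k=\min\{N,N'\}\ge NN'/T$. Combining these with \eqref{eq:up} and dividing by $N$,
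\[
\frac12\le R\Big(\frac SN+\frac2{sKT}\Big).
\]
Hence $R\ge\frac14\min\{N/S,\ sKT/2\}$, which implies the claim.
\end{proof}

\emph{Reduction to $3\le D\le D_T$.} For $D\ge3$ we have $0<\beta_D-\frac14\le2^{-D}$. Therefore
\begin{equation}\label{eq:flat}
x^{\beta_D}\le x^{1/4}\le2x^{\beta_D}\qquad\text{for }D\ge D_T\text{ and }1/T\le x\le1.
\end{equation}
The upper bound in (i) is trivial if $dL\ge T$. Otherwise it follows from Theorem~\ref{thm:linup}. For $D\le D_T$ we use BT-LEX, after appending a zero objective if $D=2$. For $D>D_T$ we use RT-LEX and \eqref{eq:flat}. The upper bound in (ii) follows from Theorems~\ref{thm:exp} and~\ref{thm:linup}, since the learner may ignore the features.

For the lower bounds, Theorem~\ref{thm:exp} with $\min\{A,d\}\le T$ unrelated arms gives
\begin{equation}\label{eq:basic}
\cR(A,d,D,T)\ge c\min\{A,d\}^{1/3}T^{2/3}.
\end{equation}
This proves (i) for $D=2$. By monotonicity in $D$ and \eqref{eq:flat}, we may now assume $3\le D\le D_T$ in (i) and $D=D_T$ in (ii).

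\emph{Choice of the ladder.} Let $w:=\lfloor(d-D-2)/2\rfloor$, so that $w\ge1$ and $w\ge d/(D+5)$. For a real number $\sigma\ge16$, set
\[
M_l:=2^{\lfloor(1-2^{-l})\log_2\sigma\rfloor}\quad(0\le l\le D-2),\qquad B_l:=M_l/M_{l-1}.
\]
The $B_l$ are positive integers, and $M_lB_l=M_l^2/M_{l-1}\le2\sigma$. By \eqref{eq:S},
\[
S\le2D\sigma,\qquad K\ge4,\qquad\tfrac12\sigma^{1-2^{2-D}}\le K\le\sigma^{1-2^{2-D}}.
\]

\emph{Lower bound in (i).} Let $\sigma:=(T/w)^{\beta_D}$. If $\sigma<16$, then $T<16^4d$, and \eqref{eq:basic} gives $\cR\ge cT$, which suffices. Otherwise $\sqrt{w/T}=\sigma^{-(2-2^{2-D})}$, so
\[
\frac1{2\sigma}\le K\sqrt{\frac wT}\le\frac1\sigma.
\]
In particular $Kw\le K^2w\le T\le A$. Lemma~\ref{lem:lower} with $N=T$ gives
\[
\cR\ge\frac T{32D\sigma}=\frac{T(w/T)^{\beta_D}}{32D}\ge cD^{-4/3}\,T(d/T)^{\beta_D}.
\]

\emph{Lower bound in (ii).} Let $\sigma:=\min\{A/w,(T/w)^{1/4}\}$. If $\sigma<16$, then $A<16d$ or $T<16^4d$, and \eqref{eq:basic} suffices. Otherwise $D=D_T$ gives $\sigma^{2^{2-D}}\le2$, so $\sigma/4\le K\le\sigma$ and $Kw\le A$. Let $N:=\lceil(\sigma^4wT^2)^{1/3}\rceil$. Since $\sigma^4w\le T$, we have $K^2w\le N\le T$. Both terms in Lemma~\ref{lem:lower} are at least $cD^{-1}(\sigma wT^2)^{1/3}$, and hence
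\[
\cR\ge cD_T^{-1}\min\{A^{1/3}T^{2/3},\ w^{1/4}T^{3/4}\}.
\]
As $w\ge d/(D_T+5)$ and $D_T=O(\log\log T)$, this proves (ii). \qed

\end{document}
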